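\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\linf}[1]{\|#1\|_\infty}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Map}{\mathsf{P}}
\newcommand{\MapAv}{\bar{\mathsf{P}}}
\newcommand{\pot}{\bar{\mathsf{p}}}

\title{A Golden--Thompson Inequality for the\\ Rank-1 Sketch of Matrix Multiplicative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bounds of Carmon, Duchi, Sidford and Tian for their rank-1 sketch of matrix multiplicative weights (MMW). The original proof estimates the Hessian of a spectral function entry by entry; ours takes no derivatives. We show that the potential behind the sketch obeys the same Golden--Thompson inequality as the MMW potential, so that the textbook analysis of MMW applies unchanged. This also improves the regret from $\sqrt{6T\log(4n)}$ to $\sqrt{2T\log(4n)}$, and shows that a rank-$k$ sketch learns the top $k$ eigenvectors online.
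\end{abstract}

\section{Introduction}

Let $\Delta_n$ be the set of positive semidefinite $n\times n$ matrices of trace one. In online learning over $\Delta_n$, round $t$ consists of a player picking $X_t\in\Delta_n$, an adversary picking a symmetric matrix $G_t$, and the player collecting $\inner{G_t}{X_t}=\tr(G_tX_t)$. After $T$ rounds the player's regret is
\[
\lmax\bigg(\sum_{t=1}^T G_t\bigg)-\sum_{t=1}^T\inner{G_t}{X_t}.
\]
Given a step size $\eta>0$, matrix multiplicative weights (MMW) plays
\[
\Map^{\rm mw}(Y_t),\quad\text{where}\quad
\Map^{\rm mw}(Y)\coloneqq\frac{e^Y}{\tr e^Y}
\quad\text{and}\quad
Y_t\coloneqq\eta\sum_{i=1}^{t-1}G_i .
\]
For gains of operator norm at most one and a suitable $\eta$, its regret is at most $\sqrt{2T\log n}$. To avoid forming the matrix exponential, \citet{CDST} draw a fresh uniformly random unit vector $u$ in each round and replace $\Map^{\rm mw}$ by the rank-1 sketch
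\begin{equation}\label{eq:sketch}
\Map_u(Y)\coloneqq\frac{e^{Y/2}uu^\top e^{Y/2}}{u^\top e^Yu},
\end{equation}
which needs only the vector $e^{Y/2}u$. Their main theorem bounds the regret of the average projection $\MapAv(Y)\coloneqq\E_u\Map_u(Y)$ on every sequence of gains. The bound passes to the random actions under their assumption on the adversary.

\begin{assumption}\label{ass:adv}
For each $t$, the matrices $G_t$ and $X_t$ are independent given the gains and actions of the earlier rounds.
\end{assumption}

\paragraph{The challenge of non-commutativity}
The usual analysis of MMW rests on the Golden--Thompson inequality $\tr e^{Y+D}\le\tr(e^{Y/2}e^De^{Y/2})$, which can be written as
\begin{equation}\label{eq:mmw-step}
\log\tr e^{Y+D}-\log\tr e^Y\le\log\inner{e^D}{\Map^{\rm mw}(Y)}.
\end{equation}
To imitate it for the sketch, one would like to have
\begin{equation}\label{eq:wish}
\log\big(u^\top e^{Y+D}u\big)\le\log\big(u^\top e^{Y/2}e^De^{Y/2}u\big).
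\end{equation}
But the two matrices in~\eqref{eq:wish} have the same determinant, so unless they are equal the inequality fails for some $u$.

\paragraph{Our approach}
Our one new observation is that
\[
\text{inequality~\eqref{eq:wish} holds on average over $u$.}
\]
After averaging, both sides are values of one symmetric convex function of the log-eigenvalues, and the Golden--Thompson inequality is known to hold for every such function. Hence~\eqref{eq:mmw-step} stays true with $\E_u\log(u^\top e^Yu)$ in place of $\log\tr e^Y$ and $\MapAv$ in place of $\Map^{\rm mw}$. Summing over the rounds gives both parts of the main theorem of \citet{CDST}, with smaller constants and no restriction on the step size. The form of Golden--Thompson that we need has a proof of a few lines, which we include.

\paragraph{Application to online $k$ eigenvectors}
\citet[Section~5]{CDST} ask whether a rank-$k$ sketch can compete with the best $k$-dimensional subspace. Replacing $u^\top e^Yu$ by a $k\times k$ determinant in our proof shows that it can.

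\paragraph{Paper outline}
Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:notation} lists the textbook facts we use. The whole proof of the main theorem is in Sections~\ref{sec:expected} and~\ref{sec:potential}. Section~\ref{sec:hp} gives high-probability bounds, Section~\ref{sec:k} treats $k$ eigenvectors, and Section~\ref{sec:discussion} closes with two remarks.

\subsection{Related work}\label{sec:related}

The closest work is that of \citet{CDST}, and theirs is the only earlier proof of the theorem that we know of. They view $\MapAv$ as the gradient of the potential $\E_u\log(u^\top e^Yu)$ and run a dual averaging analysis, whose main burden is smoothness. To establish it they expand the Hessian by the formula of \citet{LS} and compare each entry with that of a randomly shifted MMW Hessian, which they bound using \citet{Nesterov}. The comparison takes a pointwise inequality for hyperbolic functions, a piecewise monotonicity lemma, a correlation inequality, two tail estimates for the Beta distribution and a numerical maximization. We keep their potential, its log-sum-exp representation and its lower bound, and reprove the latter two below. We need none of the Hessian analysis, and also neither the gradient formula, nor Bregman divergences, nor the surjectivity of $\MapAv$.

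Our passage from a one-step inequality to regret is the standard analysis of MMW \citep{TRW,AK,WK}. \citet{AL} analyze a rank-3 sketch of a different projection by a potential argument. They control the sketching error through series expansions and lose logarithmic factors. Potentials given by the logarithm of a norm or a volume also appear in analyses of Oja's algorithm \citep{Garber,BGHS}. In particular, \citet{BGHS} obtain regret $O(\sqrt{T\log n\log T})$ with linear memory against an oblivious adversary, and extend this to $k$ eigenvectors. They handle non-commutativity by a random step size and complex analysis.

Lemma~\ref{lem:gt}, the majorization form of the Golden--Thompson inequality, is classical. It goes back to \citet{Lenard} and \citet{Thompson}; see also \citet[Section~IX.3]{Bhatia}. The proof we give combines the familiar argument for the top eigenvalue, via monotonicity of the matrix logarithm, with the truncation device that \citet{LM} use to prove Lidskii's theorem. We claim no novelty for this lemma.

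\subsection{Notation and standard facts}\label{sec:notation}

We write $S_n$ for the real symmetric $n\times n$ matrices, $\preceq$ for the semidefinite order and $\linf{\cdot}$ for the operator norm. The vector $\lambda(A)$ lists the eigenvalues of $A\in S_n$ in nonincreasing order. Throughout, $u$ is uniform on the unit sphere of $\R^n$. For nonincreasing $\mu,\nu\in\R^n$, we say that $\nu$ \emph{majorizes} $\mu$ if $\sum_{i\le j}\mu_i\le\sum_{i\le j}\nu_i$ for all $j$, with equality for $j=n$. We use the following facts; see \citet[Chapters~II, III and~V]{Bhatia} for the first three and \citet[Appendix~A]{CL} for the last.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:weyl} If $A\preceq B$, then $\lambda_i(A)\le\lambda_i(B)$ for all $i$.
\item\label{f:log} If $A\preceq B$ and $A$ is positive definite, then $\log A\preceq\log B$.
\item\label{f:maj} If $\nu$ majorizes $\mu$, then $\mu$ is a convex combination of permutations of $\nu$. Hence $f(\mu)\le f(\nu)$ for every convex, permutation-invariant $f:\R^n\to\R$.
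\item\label{f:mgf} Let $\xi$ be a random variable and $s\in\R$. If $|\xi|\le b$, then $\log\E e^{s\xi}\le s\,\E\xi+s^2b^2/2$ (Hoeffding's lemma). If $0\le\xi\le1$, then $\log\E e^{s\xi}\le(e^s-1)\E\xi$.
\end{enumerate}

\section{Regret of the rank-1 sketch}\label{sec:main}

In round $t$ the player draws a copy $u^{(t)}$ of $u$, independently of the earlier rounds. The sketched and the average actions are
\[
X_t\coloneqq\Map_{u^{(t)}}(Y_t)\quad\text{and}\quad\bar X_t\coloneqq\MapAv(Y_t),
\]
and both lie in $\Delta_n$. We abbreviate the reward of the best fixed action by $L\coloneqq\lmax(\sum_{t=1}^TG_t)$.

\subsection{Expected regret bounds}\label{sec:expected}

The analysis uses two properties of the potential
\[
\pot(Y)\coloneqq\E_u\log\big(u^\top e^Yu\big).
\]

\begin{proposition}\label{prop:main}
For all $Y,D\in S_n$ the following hold.
\begin{enumerate}
\item Golden--Thompson inequality: $\pot(Y+D)-\pot(Y)\le\log\inner{e^D}{\MapAv(Y)}$.
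\item Lower bound: $\pot(Y)\ge\lmax(Y)-\log(4n)$.
\end{enumerate}
\end{proposition}

We prove the proposition in Section~\ref{sec:potential}, and first deduce the main theorem from it.

\begin{theorem}\label{thm:main}
For every $\eta>0$, every $T\in\mathbb{N}$ and all $G_1,\dots,G_T\in S_n$,
\begin{equation}\label{eq:basic}
L-\sum_{t=1}^T\inner{G_t}{\bar X_t}\le\frac{\log(4n)}{\eta}+\frac\eta2\sum_{t=1}^T\linf{G_t}^2 .
\end{equation}
When $0\preceq G_t\preceq I$ for all $t$, we also have
\begin{equation}\label{eq:refined}
L-\sum_{t=1}^T\inner{G_t}{\bar X_t}\le\frac{\log(4n)}{\eta}+\frac\eta2\,L .
\end{equation}
\end{theorem}

\noindent
This implies Theorem~1 of \citet{CDST}, which has $3\eta/2$ in place of $\eta/2$ in~\eqref{eq:basic}, has $3\eta$ in place of $\eta/2$ in~\eqref{eq:refined}, and requires $\eta\le1/6$ for the latter.

\begin{proof}
Since $\pot(Y_1)=\pot(0)=0$, Proposition~\ref{prop:main} gives
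\begin{equation}\label{eq:telescope}
\eta L-\log(4n)\le\pot(Y_{T+1})=\sum_{t=1}^T\big[\pot(Y_t+\eta G_t)-\pot(Y_t)\big]\le\sum_{t=1}^T\log\inner{e^{\eta G_t}}{\bar X_t}.
\end{equation}
Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $G_t$, and let $\xi_t$ be the eigenvalue of $q_i$, with the index $i$ drawn with probability $q_i^\top\bar X_tq_i$. Then
\[
\E e^{\eta\xi_t}=\inner{e^{\eta G_t}}{\bar X_t},\qquad \E\xi_t=\inner{G_t}{\bar X_t},\qquad|\xi_t|\le\linf{G_t}.
\]
By~\ref{f:mgf}, the $t$th term on the right of~\eqref{eq:telescope} is at most $\eta\inner{G_t}{\bar X_t}+\eta^2\linf{G_t}^2/2$. This proves~\eqref{eq:basic}.

If $0\preceq G_t\preceq I$, then $0\le\xi_t\le1$, and the second half of~\ref{f:mgf} gives
\begin{equation}\label{eq:mult}
\eta L-\log(4n)\le(e^\eta-1)\sum_{t=1}^T\inner{G_t}{\bar X_t}.
\end{equation}
To obtain~\eqref{eq:refined}, divide by $e^\eta-1\ge\eta$, and use $L\ge0$ and $\frac{\eta}{e^\eta-1}=\frac\eta2\coth\frac\eta2-\frac\eta2\ge1-\frac\eta2$.
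\end{proof}

We pass to the sketched actions as \citet{CDST} do. Let $\F_{t-1}$ be the $\sigma$-field generated by $G_1,\dots,G_t$ and $X_1,\dots,X_{t-1}$. Assumption~\ref{ass:adv} gives $\E[X_t\mid\F_{t-1}]=\bar X_t$, and so
\begin{equation}\label{eq:unbiased}
\E\big[\inner{G_t}{X_t}\mid\F_{t-1}\big]=\inner{G_t}{\bar X_t}.
\end{equation}

\begin{corollary}\label{cor:expected}
Suppose that Assumption~\ref{ass:adv} holds and that the gains are square integrable. Then
\[
\E\bigg[L-\sum_{t=1}^T\inner{G_t}{X_t}\bigg]\le\frac{\log(4n)}{\eta}+\frac\eta2\sum_{t=1}^T\E\linf{G_t}^2 .
\]
When $0\preceq G_t\preceq I$ for all $t$, the last term may be replaced by $\frac\eta2\,\E L$.
\end{corollary}

\begin{proof}
Take expectations in Theorem~\ref{thm:main} and apply~\eqref{eq:unbiased}.
\end{proof}

For $\linf{G_t}\le1$ and $\eta=\sqrt{2\log(4n)/T}$, the expected regret is thus at most $\sqrt{2T\log(4n)}$. This is exactly the guarantee of MMW in dimension $4n$.

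\subsection{High-probability regret bounds}\label{sec:hp}

By~\eqref{eq:unbiased}, the sketched and the average rewards differ by a martingale. The usual exponential moment argument, given in Appendix~\ref{app:hp}, then sharpens Corollary~2 of \citet{CDST}.

\begin{corollary}\label{cor:hp}
Suppose that Assumption~\ref{ass:adv} holds, and let $\delta\in(0,1)$. When $\linf{G_t}\le1$ for all $t$, with probability at least $1-\delta$ we have
\[
L-\sum_{t=1}^T\inner{G_t}{X_t}\le\frac{\log(4n)}{\eta}+\frac{\eta T}{2}+\sqrt{2T\log(1/\delta)}.
\]
When $0\preceq G_t\preceq I$ for all $t$, with probability at least $1-\delta$ we have
\[
L-\sum_{t=1}^T\inner{G_t}{X_t}\le\frac{\log(4n/\delta)}{\eta}+\eta L .
\]
\end{corollary}

\subsection{Analyzing the potential}\label{sec:potential}

It remains to prove Proposition~\ref{prop:main}. We start with the classical comparison of the two matrices in~\eqref{eq:wish}.

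\begin{lemma}[\citealp{Lenard,Thompson}]\label{lem:gt}
Let $Y,D\in S_n$ and $M=e^{Y/2}e^De^{Y/2}$. Then $\nu=\lambda(\log M)$ majorizes $\mu=\lambda(Y+D)$.
\end{lemma}

\begin{proof}
The two vectors have equal sums, because $\log\det M=\tr(Y+D)$. Fix $j$, and form $M'$ from $M$ by raising every eigenvalue below $e^{\nu_j}$ to $e^{\nu_j}$, keeping the eigenvectors. Then $M'\succeq M$ and $M'\succeq e^{\nu_j}I$, that is,
\[
e^{-Y/2}M'e^{-Y/2}\succeq e^D\quad\text{and}\quad e^{-Y/2}M'e^{-Y/2}\succeq e^{\nu_jI-Y}.
\]
By~\ref{f:log}, the matrix $Z\coloneqq Y+\log(e^{-Y/2}M'e^{-Y/2})$ satisfies $Z\succeq Y+D$ and $Z\succeq\nu_jI$. Using~\ref{f:weyl}, we bound the top $j$ eigenvalues of $Z$ by the first relation and the others by the second:
\[
\sum_{i\le j}\mu_i+(n-j)\nu_j\le\tr Z=\log\det M'=\sum_{i\le j}\nu_i+(n-j)\nu_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
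The law of $u$ is invariant under orthogonal maps, so
\[
\pot(Y)=f(\lambda(Y)),\quad\text{where}\quad f(x)\coloneqq\E_u\log\sum_{i=1}^nu_i^2e^{x_i}.
\]
The function $f$ is finite and permutation-invariant, and it is convex because log-sum-exp is. Lemma~\ref{lem:gt} and~\ref{f:maj} therefore give $\pot(Y+D)\le\pot(\log M)=\E_u\log(u^\top Mu)$. Subtracting $\pot(Y)$, recalling~\eqref{eq:sketch} and applying Jensen's inequality, we obtain part~1:
\[
\pot(Y+D)-\pot(Y)\le\E_u\log\frac{u^\top e^{Y/2}e^De^{Y/2}u}{u^\top e^Yu}
=\E_u\log\inner{e^D}{\Map_u(Y)}\le\log\inner{e^D}{\MapAv(Y)}.
\]

For part~2, keeping only the first summand in $f$ gives $\pot(Y)\ge\lmax(Y)+\E\log u_1^2$. Write $u=g/\|g\|_2$ with $g$ standard Gaussian. Jensen's inequality gives $\E\log\|g\|_2^2\le\log n$. A standard integral gives $\E\log g_1^2=-\gamma-\log2\ge-\log4$, where $\gamma=0.577\ldots$ is Euler's constant. Hence $\E\log u_1^2\ge-\log(4n)$.
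\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Application to online $k$ eigenvectors}\label{sec:k}

Let $1\le k\le n$. The player now picks an orthogonal projection of rank $k$ in each round and competes with $L_k\coloneqq\sum_{i\le k}\lambda_i(\sum_{t=1}^TG_t)$, as in \citet{WK} and \citet{NKW}. Let $U$ be a uniformly random $n\times k$ matrix with orthonormal columns. The sketch is the projection onto the column space of $e^{Y/2}U$,
\[
\Pi_U(Y)\coloneqq VV^\top,\quad\text{where}\quad V\coloneqq e^{Y/2}U(U^\top e^YU)^{-1/2}.
\]
Computing it takes $k$ exponential-vector products and one orthonormalization. Put $\bar\Pi(Y)\coloneqq\E_U\Pi_U(Y)$.

\begin{theorem}\label{thm:k}
For every $\eta>0$ and all $G_1,\dots,G_T\in S_n$,
\[
L_k-\sum_{t=1}^T\inner{G_t}{\bar\Pi(Y_t)}\le\frac{k\log(4en/k)}{\eta}+\frac{\eta k}{2}\sum_{t=1}^T\linf{G_t}^2 .
\]
When $0\preceq G_t\preceq I$ for all $t$, the last term may be replaced by $\frac\eta2L_k$.
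\end{theorem}

\begin{proof}
Let $\pot_k(Y)\coloneqq\frac1k\E_U\log\det(U^\top e^YU)$, so that $\pot_k(0)=0$. Write $U_J$ for the rows of $U$ indexed by $J$. Orthogonal invariance and the Cauchy--Binet formula give
\begin{equation}\label{eq:binet}
\pot_k(Y)=\frac1k\,\E_U\log\sum_{|J|=k}\det(U_J)^2\exp\Big(\sum_{i\in J}\lambda_i(Y)\Big).
\end{equation}
This is again a convex, permutation-invariant function of the eigenvalues. By Lemma~\ref{lem:gt} and~\ref{f:maj}, followed by the arithmetic--geometric mean and Jensen inequalities,
\[
\pot_k(Y+D)-\pot_k(Y)\le\frac1k\,\E_U\log\frac{\det(U^\top MU)}{\det(U^\top e^YU)}
=\frac1k\,\E_U\log\det(V^\top e^DV)\le\log\inner{e^D}{\bar\Pi(Y)/k}.
\]

For the lower bound we use a Gaussian calculation that also appears in \citet[Section~5.2]{BGHS}. Write $U=H(H^\top H)^{-1/2}$, where $H$ is a standard Gaussian $n\times k$ matrix, and take $J=\{1,\dots,k\}$. Then $\det(U_J)^2=\det(H_J^\top H_J)/\det(H^\top H)$. By Gram--Schmidt, the numerator is a product of $\chi^2_m$ variables with $m=1,\dots,k$, and the denominator is such a product with $m=n-k+1,\dots,n$. Concavity of the logarithm and $\E\log g_1^2\ge-\log4$ give $\log(m/4)\le\E\log\chi_m^2\le\log m$. Therefore
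\[
\E\log\det(U_J)^2\ge-k\log4-\log\binom nk\ge-k\log(4en/k).
\]
Keeping only this $J$ in~\eqref{eq:binet} yields $\pot_k(Y)\ge\frac1k\sum_{i\le k}\lambda_i(Y)-\log(4en/k)$.

Since $\bar\Pi(Y)/k\in\Delta_n$, the proof of Theorem~\ref{thm:main} now applies with $\pot_k$, $\bar\Pi/k$, $L_k/k$ and $\log(4en/k)$ in place of $\pot$, $\MapAv$, $L$ and $\log(4n)$. Multiplying by $k$ gives both claims.
\end{proof}

As in Corollary~\ref{cor:expected}, under Assumption~\ref{ass:adv} the same bounds hold in expectation for the actions $\Pi_U(Y_t)$, with $U$ drawn afresh in each round. For $\linf{G_t}\le1$ and the best $\eta$, the expected regret is at most $k\sqrt{2T\log(4en/k)}$.

\section{Discussion}\label{sec:discussion}

We end with one further consequence of the argument and one limitation.

\paragraph{Smoothness}
Our proof does not go through smoothness of the potential, but it implies it. Part~1 of Proposition~\ref{prop:main} and~\ref{f:mgf} give
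\[
\pot(Y+D)-\pot(Y)-\inner{D}{\MapAv(Y)}\le\tfrac12\linf{D}^2 .
\]
This is the central estimate of \citet[Proposition~1]{CDST}, with the constant $3/2$ reduced to $1/2$.

\paragraph{Stronger adversaries}
The inequality~\eqref{eq:wish} survives averaging only because $D$ does not depend on $u$. We therefore make no progress on the settings raised by \citet{CDST} in which the gain depends on the current sketched action, such as online convex optimization and positive semidefinite programming.

\appendix

\section{Proof of Corollary~\ref{cor:hp}}\label{app:hp}

Write $r_t=\inner{G_t}{X_t}$ and $\bar r_t=\inner{G_t}{\bar X_t}$. By~\eqref{eq:unbiased}, $\E[r_t\mid\F_{t-1}]=\bar r_t$.

If $\linf{G_t}\le1$, then $|r_t|\le1$, and~\ref{f:mgf} gives $\E[e^{s(\bar r_t-r_t)-s^2/2}\mid\F_{t-1}]\le1$ for each $s>0$. The product of these exponentials over $t$ thus has expectation at most one. By Markov's inequality, with probability at least $1-\delta$,
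\[
\sum_{t=1}^T(\bar r_t-r_t)\le\frac{sT}{2}+\frac{\log(1/\delta)}{s}.
\]
Taking $s=\sqrt{2\log(1/\delta)/T}$ and adding~\eqref{eq:basic} proves the first claim.

If $0\preceq G_t\preceq I$, then $0\le r_t\le1$, and~\ref{f:mgf} with $s=-\eta$ gives $\E[e^{(1-e^{-\eta})\bar r_t-\eta r_t}\mid\F_{t-1}]\le1$. By the same reasoning and~\eqref{eq:mult}, with probability at least $1-\delta$,
\[
\eta\sum_{t=1}^Tr_t\ge(1-e^{-\eta})\sum_{t=1}^T\bar r_t-\log\frac1\delta
\ge e^{-\eta}\big(\eta L-\log(4n)\big)-\log\frac1\delta
\ge(1-\eta)\eta L-\log\frac{4n}{\delta}.
\]
Dividing by $\eta$ proves the second claim. \qed

\end{document}
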